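\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\newcommand{\alg}{\texttt{Slate-GLM-OFU}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bt}{\bm{\theta}}

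\title{A Short Regret Analysis for Logistic Contextual Slate Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \alg, the algorithm of Goyal and Sinha for logistic slate bandits, which
fills each of $N$ slots separately and learns from one binary reward per slate. Their
main theorem bounds its regret by $\tilde O(\sqrt T)$ under a diversity assumption.
Their proof compares the design matrix with its block diagonal in order to recover
optimism. We give a proof that needs neither the comparison nor optimism. It consists
of two short lemmas and a direct summation: after an initial period the smallest
eigenvalue of the design matrix grows linearly, so the estimation error and all the
exploration bonuses are small. We use the same algorithm, the same assumption and the
same published confidence bound. The resulting guarantee is at least as strong in every
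parameter, including the diversity constant.
\end{abstract}

\section{Introduction}

In a slate bandit problem, a learner repeatedly assembles a list of $N$ items, such as
the components of an advertisement, and sees one reward for the whole list. The number
of lists is exponential in $N$, so a practical algorithm should decide slot by slot.
\citet{GS25} proposed such an algorithm, \alg, for logistic rewards. Their main result
(Theorem 3.1, stated in explicit form as Theorem B.1) bounds its regret when the
selected items are diverse.

The obstacle in the analysis is a mismatch. The confidence region is described by a
slate-level matrix $\W_t$, while the exploration bonuses use only its diagonal blocks,
so the selection rule need not be optimistic. The original proof addresses this by
showing that $\W_t$ is multiplicatively close to its block diagonal. This takes a
concentration bound for each slot and each pair of slots, and an induction on block
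matrices. The regret is then summed using elliptical potentials, a split of the rounds
according to the slope of the link function, and a self-bounding inequality.

We observe that the bonuses do not have to dominate the estimation error. It is enough
that both are small, and one lower bound on $\lambda_{\min}(\W_t)$ makes them so.

\subsection{Our Contributions}

\begin{enumerate}
\item We give a short proof of the regret guarantee for \alg\
(Theorem~\ref{thm:main}) that uses none of the steps just listed. It imports the
Golden--Thompson inequality and the confidence bound of \citet{Faury22} for the
underlying estimator. The original proof imports the same confidence bound, which
involves neither slots nor diversity.

\item The algorithm leaves some rounds out of $\W_t$, according to a data-dependent
test. We show that this stops altogether after an initial period
(Lemma~\ref{lem:test}). From then on every round contributes to $\W_t$, so there is no
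selection bias to control.

\item Our proof uses only a lower bound on the conditional second moment of the played
slate. This is weaker than the original assumption, and Appendix~\ref{app:diversity},
which is not needed for the proof, shows that the difference matters.
\end{enumerate}

\subsection{Related Work}

The only earlier proof of the theorem that we know is that of \citet{GS25}, whose block
comparison draws on \citet{DS24}. Avoiding the comparison also avoids two difficulties
in it. Lemma B.7 of \citet{GS25} assumes that the diversity constant satisfies
$\rho\ge 12/N$, whereas the normalization forces $\rho\le 1/(4Nd)$. Their Lemma B.4
needs cross moments between slots to vanish after multiplication by a weight that
itself depends on the items.

Our route is borrowed from work on greedy algorithms. \citet{BBK21} and
\citet{Kannan18} turn diversity into linear eigenvalue growth, and this into a small
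Euclidean error and low regret. \citet[Theorem 4]{LLZ17} analyze an upper confidence
bound algorithm for generalized linear rewards under a hypothesis on the smallest
eigenvalue. Second-order expansions of the logistic regret appear in
\citet{Abeille21}.

Lemma~\ref{lem:gram} is a standard matrix Chernoff bound \citep{Tropp11}, which we prove
by the method of \citet{AW02}. In Lemma~\ref{lem:test}, the observation that a failed
test yields two well-separated points of the admissible set comes from \citet{Faury22}
and \citet{GS25}, who use it to count failures. We combine it with the usual stability
of proximal steps to bound the time of the last failure.

\section{Preliminaries}

This section fixes notation and recalls the model and the assumption of \citet{GS25}.

\paragraph{Notations:} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm,
$\diam$ for the Euclidean diameter, $\|\x\|_{\mathbf A}^2=\x^\top\mathbf A\x$, and
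$\succeq$ for the positive semi-definite order. A vector $\x\in\R^{Nd}$ has blocks
$\x^1,\dots,\x^N\in\R^d$. The letter $C$ denotes a universal constant that may change
between occurrences. Throughout, $T\ge2$ and $0<\delta<1/3$.

\subsection{Slate Bandits}

In round $t\in[T]$ the learner receives finite sets $\X_t^1,\dots,\X_t^N\subset\R^d$ of
items, each of norm at most $1/\sqrt N$. The set $\X_t^i$ is drawn from a distribution
$\mathcal D_i$, independently of the other slots and of the past. The learner plays a
slate $\x_t\in\X_t=\X_t^1\times\dots\times\X_t^N$ and observes $y_t\in\{0,1\}$. Every
slate has norm at most $1$. Let $\F_t=\sigma(\x_1,y_1,\dots,\x_{t-1},y_{t-1})$.

\paragraph{Logistic rewards:} The reward has conditional mean $\mu(\x_t^\top\bt^\star)$,
where $\mu(z)=1/(1+e^{-z})$ and $\bt^\star\in\Theta_1=\{\bt:\|\bt\|\le S\}$ for a known
bound $S\ge1$. With $\x_t^\star\in\argmax_{\x\in\X_t}\x^\top\bt^\star$, the regret is
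\[
R(T)=\sum_{t=1}^T\Big(\mu(\x_t^{\star\top}\bt^\star)-\mu(\x_t^\top\bt^\star)\Big).
\]
The non-linearity constant $\kappa\ge4$, which the algorithm knows, satisfies
\begin{equation}\label{eq:kappa}
\dot\mu(\x^\top\bt)\ge1/\kappa\qquad\text{for all }t\in[T],\ \x\in\X_t,\ \bt\in\Theta_1 .
\end{equation}
We use the elementary bounds $|\ddot\mu|\le\dot\mu\le1/4$ and $\dot\mu(z)\le e^{-|z|}$.
In particular, $\log\dot\mu$ is $1$-Lipschitz. The loss
$\ell(z,y)=-y\log\mu(z)-(1-y)\log(1-\mu(z))$ has derivative $\mu(z)-y$ in $z$, so it is
convex and $1$-Lipschitz.

\begin{assumption}[Diversity]\label{ass}
There is a fixed constant $\rho>0$ such that $\E[\x_t^i\mid\F_t]=\mathbf 0$ and
$\E[\x_t^i\x_t^{i\top}\mid\F_t]\succeq\rho\kappa\I_d$ for all $i\in[N]$ and $t\in[T]$.
\end{assumption}

\noindent\textbf{Remarks on Assumption~\ref{ass}:} The algorithm chooses $\x_t^i$ from
$\X_t^i$ and the history alone, breaking ties separately in each slot. Hence
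$\x_t^1,\dots,\x_t^N$ are independent given $\F_t$. Since they are centered, the
off-diagonal blocks of $\E[\x_t\x_t^\top\mid\F_t]$ vanish, and so
\begin{equation}\label{eq:div}
\E[\x_t\x_t^\top\mid\F_t]\succeq\rho\kappa\,\I_{Nd}\qquad\text{for all }t\in[T].
\end{equation}
This is the only consequence of the assumption used in the regret analysis. Taking
traces gives $\rho\kappa Nd\le1$.

\section{\alg}

Algorithm~\ref{alg} restates Algorithms 1 and 2 of \citet{GS25}. Step 3 is their
slot-level selection rule. Steps 4--11 are the estimator of \texttt{ada-OFU-ECOLog}
\citep{Faury22} in dimension $Nd$. Its tuning sequences are positive and nondecreasing,
with
\[
\gamma_t,\ \eta_t\le CS^2Nd\log(t/\delta),\qquad \beta_t\le CS^6Nd\log(t/\delta).
\]
The estimator uses three auxiliary points. With $\alpha_t=1/(2+\diam\Theta_t)$ and
$u\in\{0,1\}$, these are
\begin{align}
\bt_t^u&=\argmin_{\bt\in\Theta_t}\
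 \alpha_t\|\bt-\bt_t\|_{\W_t}^2+\ell(\x_t^\top\bt,u),\label{eq:thetau}\\
\bar\bt_t&=\argmin_{\bt\in\Theta_t}\
 \alpha_t\|\bt-\bt_t\|_{\W_t}^2+\ell(\x_t^\top\bt,0)+\ell(\x_t^\top\bt,1).
 \label{eq:thetabar}
\end{align}
The slot-level matrix $\W_t^i$ of \citet{GS25} is exactly the $i$th diagonal
$d\times d$ block of $\W_t$.

\begin{algorithm}[ht]
\caption{\alg\ \citep{GS25}}\label{alg}
\begin{algorithmic}[1]
\STATE Start with $\W_1=\I_{Nd}$, $\bt_1\in\Theta_1$ and $\T=\emptyset$.
\FOR{$t=1,\dots,T$}
\STATE In each slot $i$, choose
 $\x_t^i\in\argmax_{\x\in\X_t^i}\ \x^\top\bt_t^i+\sqrt{\eta_t}\,\|\x\|_{(\W_t^i)^{-1}}$.
 Play $\x_t$ and observe $y_t$.
\IF{$\dot\mu(\x_t^\top\bar\bt_t)\le2\dot\mu(\x_t^\top\bt_t^u)$ for both $u\in\{0,1\}$}
\STATE Set $\bt_{t+1}=\bt_t^{y_t}$,
 $\W_{t+1}=\W_t+\dot\mu(\x_t^\top\bt_{t+1})\x_t\x_t^\top$ and $\Theta_{t+1}=\Theta_t$.
\ELSE
\STATE Add $t$ to $\T$, and keep $\bt_{t+1}=\bt_t$ and $\W_{t+1}=\W_t$.
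\STATE Let $\hat\bt_t$ minimize $\sum_{s\in\T}\ell(\x_s^\top\bt,y_s)+\gamma_t\|\bt\|^2$.
\STATE Set $\V_t=\gamma_t\I+\kappa^{-1}\sum_{s\in\T,\,s<t}\x_s\x_s^\top$.
\STATE Set $\Theta_{t+1}=\{\bt\in\Theta_1:\|\bt-\hat\bt_t\|_{\V_t}^2\le\beta_t\}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

From now on, $\T$ is the set of all rounds in $[T]$ at which the test in Step 4 fails.
We need the following published property of the estimator, which does not depend on the
rule used to select actions.\footnote{We write the convex programs with exact solutions.
\citet{GS25} allow a numerical tolerance in $\bt_{t+1}\in\Theta_t$ and in $\hat\bt_t$.
There as here, the tolerance enters the analysis only through
Proposition~\ref{prop:conf}. If Step 10 returns the empty set, keep the previous set.
This does not happen on the event of the proposition.}

\begin{proposition}[{\citealp[Proposition 7]{Faury22}}]\label{prop:conf}
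With probability at least $1-2\delta$, for all $t\ge1$ we have $\bt^\star\in\Theta_t$
and $\|\bt_{t+1}-\bt^\star\|_{\W_{t+1}}^2\le\eta_t$.
\end{proposition}

We can now state the regret guarantee. Its proof is in Appendix~\ref{app:proof}.

\begin{theorem}[Regret of \alg]\label{thm:main}
Suppose that Assumption~\ref{ass} holds, or merely that \eqref{eq:div} holds. Let
$\Sigma_T=\sum_{t\in[T]\setminus\T}\dot\mu(\x_t^{\star\top}\bt^\star)$. With probability
at least $1-3\delta$,
\begin{equation}\label{eq:main}
R(T)\le CSN\sqrt{\frac d\rho\,\log T\,\log\frac T\delta}\ \sqrt{\Sigma_T}
+\frac{CS^2Nd}{\rho}\Big(N\log T+\min\{S^4,\kappa\}\Big)\log\frac T\delta .
\end{equation}
In particular, for a fixed constant $\rho$,
\[
R(T)=\tilde O\Big(SdN\sqrt{\Sigma_T}+S^6d^2N^2\kappa\Big).
\]
\end{theorem}

\noindent\textbf{Remark:} The last display is Theorem 3.1 of \citet{GS25}. As in that
paper, $\tilde O$ hides logarithms and the dependence on $\rho$; neither analysis is
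uniform in $\rho$. Their Theorem B.1 makes the dependence explicit. For sufficiently
large $T$ and with probability at least $1-6\delta$, it bounds the regret by
\begin{multline*}
CSN\sqrt{d\Big(d\log\frac T{4N}+\frac{\log T}{2\rho}\Big)\log\frac T\delta}\ \sqrt{\Sigma_T}\\
+C\kappa(1+\kappa)S^2N^2d\Big(d\log\frac T{4N}+\frac{\log T}\rho\Big)\log\frac T\delta
+\tilde O\Big(\kappa d^2N^2S^6+\frac{N^3}\rho\Big).
\end{multline*}
Up to universal constants, the two terms of \eqref{eq:main} are at most the first two
terms here. Thus Theorem~\ref{thm:main} also implies the explicit form, for every value
of $\rho$.

\section{Conclusions}

Under diversity, the regret of \alg\ is controlled by the smallest eigenvalue of one
matrix. The slate structure enters the proof twice: independence across slots gives
\eqref{eq:div}, and the diagonal blocks of $\W_t$ inherit its eigenvalue bound. The
proof asks only that the bonuses be nonnegative and small. It therefore also covers
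smaller bonuses, including greedy selection, whenever the slates played satisfy
\eqref{eq:div}.

\appendix

\section{Regret Analysis for \alg}\label{app:proof}

Put $L=\log(NdT^2/\delta)$, so that $L\le3Nd\log(T/\delta)$. Let $\mathcal E$ be the
event that the conclusion of Proposition~\ref{prop:conf} holds and that
\begin{equation}\label{eq:gram}
\frac1\kappa\sum_{s=a}^{b-1}\x_s\x_s^\top\succeq\Big(\frac{\rho(b-a)}2-L\Big)\I
\qquad\text{for all }1\le a\le b\le T.
\end{equation}
By Lemma~\ref{lem:gram} below, $\mathbb P(\mathcal E)\ge1-3\delta$. On $\mathcal E$ the
argument is deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau=\max(\T\cup\{0\})$ be the last round at which the test fails, and let
$t_0=2\tau+2+8L/\rho$. By Lemma~\ref{lem:test} below,
\begin{equation}\label{eq:t0}
t_0\le\frac{CS^2Nd}\rho\min\{S^4,\kappa\}\log\frac T\delta .
\end{equation}
The rounds before $t_0$ contribute at most $t_0$ to the regret. Fix a round $t\ge t_0$.

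\medskip\noindent\textbf{Bounding the design matrix:}
The rounds $\tau+1,\dots,t-1$ all pass the test, and there are at least $t/2$ of them.
By \eqref{eq:kappa} and \eqref{eq:gram},
\[
\W_t\succeq\frac1\kappa\sum_{s=\tau+1}^{t-1}\x_s\x_s^\top
\succeq\Big(\frac{\rho t}4-L\Big)\I\succeq\frac{\rho t}8\,\I .
\]
Each diagonal block $\W_t^i$ satisfies the same lower bound. Set
$\varepsilon_t=\sqrt{8\eta_T/(\rho t)}$. Using Proposition~\ref{prop:conf} for the first
inequality, we obtain
\begin{equation}\label{eq:small}
\|\bt_t-\bt^\star\|\le\varepsilon_t
\qquad\text{and}\qquad
\sqrt{\eta_t}\,\|\x\|_{(\W_t^i)^{-1}}\le\varepsilon_t\|\x\|
\quad\text{for all }i\in[N],\ \x\in\R^d .
\end{equation}

\medskip\noindent\textbf{Bounding one round:}
By \eqref{eq:small}, every bonus in Step 3 lies in $[0,\varepsilon_t/\sqrt N]$. The
selection rule therefore gives
$(\x_t^{\star,i}-\x_t^i)^\top\bt_t^i\le\varepsilon_t/\sqrt N$ in each slot. Summing over
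the slots, the gap $\Delta_t=(\x_t^\star-\x_t)^\top\bt^\star\ge0$ satisfies
\[
\Delta_t=(\x_t^\star-\x_t)^\top\bt_t+(\x_t^\star-\x_t)^\top(\bt^\star-\bt_t)
\le\sqrt N\varepsilon_t+2\varepsilon_t\le3\sqrt N\varepsilon_t .
\]

\medskip\noindent\textbf{Summing over rounds:}
Since $t_0\ge2$ and $\sum_{t=2}^T1/t\le\log T$,
\[
\sum_{t_0\le t\le T}\Delta_t^2\le B:=\frac{72N\eta_T\log T}\rho .
\]
Taylor's theorem at the optimal slate, with $|\ddot\mu|\le1/4$, bounds the regret of
round $t$ by $\dot\mu(\x_t^{\star\top}\bt^\star)\Delta_t+\Delta_t^2/8$. No round
$t\ge t_0$ lies in $\T$, and $\dot\mu^2\le\dot\mu$. The Cauchy--Schwarz inequality now
gives
\[
R(T)\le t_0+\sqrt{B\,\Sigma_T}+B/8 .
\]
Substituting \eqref{eq:t0} and $\eta_T\le CS^2Nd\log(T/\delta)$ yields \eqref{eq:main}.
\end{proof}

\subsection{Supporting Lemmas for Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:gram}
Under \eqref{eq:div}, the bound \eqref{eq:gram} holds with probability at least
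$1-\delta$.
\end{lemma}

\begin{proof}
Fix $a$ and let $\G_b=\sum_{s=a}^{b-1}\x_s\x_s^\top$, which is $\F_b$-measurable. Since
$e^{-z}\le1-z/2$ on $[0,1]$, we have
$e^{-\x_b\x_b^\top}\preceq\I-\x_b\x_b^\top/2$. The Golden--Thompson inequality states
that $\tr e^{\mathbf A+\mathbf B}\le\tr(e^{\mathbf A}e^{\mathbf B})$ for symmetric
$\mathbf A,\mathbf B$. Together with \eqref{eq:div}, it gives
\[
\E\big[\tr e^{-\G_{b+1}}\mid\F_b\big]
\le\tr\Big(e^{-\G_b}\,\E\big[e^{-\x_b\x_b^\top}\mid\F_b\big]\Big)
\le e^{-\rho\kappa/2}\,\tr e^{-\G_b}.
\]
Hence $\E\,e^{-\lambda_{\min}(\G_b)}\le Nd\,e^{-\rho\kappa(b-a)/2}$. By Markov's
inequality, the probability that $\lambda_{\min}(\G_b)<\rho\kappa(b-a)/2-L$ is at most
$Nd\,e^{-L}=\delta/T^2$. Take a union bound over $(a,b)$ and divide by $\kappa\ge1$.
\end{proof}

\begin{lemma}\label{lem:test}
On $\mathcal E$, every $t\in\T$ satisfies
$t\le C\rho^{-1}S^2Nd\min\{S^4,\kappa\}\log(T/\delta)$.
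\end{lemma}

\begin{proof}
We show that a failure at round $t$ exhibits a direction that the earlier slates have
barely explored. Choose $u$ with
$\dot\mu(\x_t^\top\bar\bt_t)>2\dot\mu(\x_t^\top\bt_t^u)$, and put
$\bv=\bar\bt_t-\bt_t^u$. Both points lie in $\Theta_t\subseteq\Theta_1$ and
$\log\dot\mu$ is $1$-Lipschitz, so
\begin{equation}\label{eq:v}
\tfrac12<\log2<|\x_t^\top\bv|\le\|\bv\|\le2S .
\end{equation}

\emph{Earlier rounds outside $\T$.}
Let $F$ be the objective in \eqref{eq:thetau}. Then
\[
\alpha_t\|\bv\|_{\W_t}^2\le F(\bar\bt_t)-F(\bt_t^u)
\le\ell(\x_t^\top\bt_t^u,1-u)-\ell(\x_t^\top\bar\bt_t,1-u)\le|\x_t^\top\bv| .
\]
The first inequality is strong convexity of $F$ at its minimizer over the convex set
$\Theta_t$. The second is optimality of $\bar\bt_t$ in \eqref{eq:thetabar}, and the
third holds because $\ell$ is $1$-Lipschitz. Using \eqref{eq:kappa} and
$1/\alpha_t\le4S$, we get
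\begin{equation}\label{eq:pass}
\frac1\kappa\sum_{s<t,\ s\notin\T}(\x_s^\top\bv)^2
\le\|\bv\|_{\W_t}^2\le4S\,|\x_t^\top\bv|\le8S^2 .
\end{equation}

\emph{Earlier rounds in $\T$.}
If there are any, let $r$ be the latest. Then $\bv$ is a difference of two points of
$\Theta_t=\Theta_{r+1}$, so $\|\bv\|_{\V_r}^2\le4\beta_T$ by Step 10. Therefore
\begin{equation}\label{eq:fail}
\frac1\kappa\sum_{s<t,\ s\in\T}(\x_s^\top\bv)^2
\le\|\bv\|_{\V_r}^2+\frac{(\x_r^\top\bv)^2}\kappa\le4\beta_T+S^2 .
\end{equation}

Add \eqref{eq:pass} and \eqref{eq:fail}, and compare with \eqref{eq:gram} for $a=1$ and
$b=t$. Since $\|\bv\|^2>1/4$,
\[
\rho(t-1)/2-L\le16\beta_T+36S^2,
\qquad\text{and so}\qquad t\le C\rho^{-1}S^6Nd\log(T/\delta).
\]

It remains to check that a failure forces $S^4\le C\kappa$. By $\W_t\succeq\I$ and
\eqref{eq:pass}, we have
$|\x_t^\top\bv|^2\le\|\x_t\|^2\|\bv\|_{\W_t}^2\le4S\|\x_t\|^2|\x_t^\top\bv|$. With
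\eqref{eq:v}, this gives $\|\x_t\|^2\ge1/(8S)$. Taking $\bt=S\x_t/\|\x_t\|$ in
\eqref{eq:kappa} yields $\kappa\ge e^{S\|\x_t\|}\ge e^{\sqrt{S/8}}\ge S^4/C$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Further Remarks on the Diversity Assumption}\label{app:diversity}

Nothing above depends on this section. It explains why we also state
Theorem~\ref{thm:main} under \eqref{eq:div}: the centering condition in
Assumption~\ref{ass} cannot hold over a long horizon unless the learner has no choices to
make.

\begin{proposition}\label{prop:center}
Under Assumption~\ref{ass}, either all item sets are almost surely singletons, or
$T\le T_1:=C\rho^{-1}(S^6+d)Nd\log(T/\delta)$. In both cases $R(T)\le T_1$.
\end{proposition}

\begin{proof}
We may assume that $T$ exceeds the right side of \eqref{eq:t0}. Both rewards always have
positive probability, so the laws of the history under different parameters have the
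same null sets. The conditional law of $\x_t$ given the history does not involve the
parameter. Hence Assumption~\ref{ass} holds for every $\bt^\star\in\Theta_1$.

Fix a slot $i$ and a unit vector $\bu\in\R^d$, and let $D=\diam\X_T^i$. Take
$\bt^\star$ with $i$th block $S\bu$ and all other blocks zero. The event that
\eqref{eq:small} holds at $t=T$ belongs to $\F_T$ and has positive probability. On this
event, Step 3 and the triangle inequality give
$(\x-\x_T^i)^\top\bt_T^i\le\varepsilon_TD$ for all $\x\in\X_T^i$, and hence
$S\bu^\top(\x-\x_T^i)\le2\varepsilon_TD$. Maximize over $\x$ and take the expectation
given $\F_T$. Since $\x_T^i$ is centered and $\X_T^i$ is independent of $\F_T$,
\[
S\,\E\max_{\x\in\X_T^i}\bu^\top\x\le2\varepsilon_T\,\E D .
\]
Add the same inequality for $-\bu$ and average over the unit sphere, on which
$|\bu^\top\mathbf w|$ has mean at least $\|\mathbf w\|/(C\sqrt d)$. This gives
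$S\,\E D\le C\sqrt d\,\varepsilon_T\,\E D$. If $\E D>0$ for some slot, then
$T\le Cd\,\eta_T/(\rho S^2)\le T_1$. Otherwise every $\mathcal D_i$ is supported on
singletons and the regret is zero.
\end{proof}

Condition \eqref{eq:div} has no such limitation. For example, let
$\X_t^i=\mathbf z_t^i+\mathcal A^i$, where $\mathcal A^i$ is any finite set of vectors
of norm at most $r$ and the shifts $\mathbf z_t^i$ are bounded and i.i.d.\ with
covariance at least $4r^2\I$. Scale everything so that items have norm at most
$1/\sqrt N$. Whichever item is selected, its conditional standard deviation in each unit
direction is at least $2r-r=r$. The slots are conditionally independent, so
\eqref{eq:div} holds with $\rho=r^2/\kappa$ for every horizon, and
Theorem~\ref{thm:main} applies.

\end{document}
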